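# Ranked Elastic Averaging: an Exponential Separation from Every Loss-Independent Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Leader-follower methods let the workers' losses decide who exchanges models with whom. We prove that this can be exponentially better than every choice of graph made in advance. We exhibit smooth nonconvex losses in dimension $d$ on which LEASGD (Leader-Follower Elastic Averaging SGD) brings all of its $O(d)$ workers to a near-optimal loss in $O(\log d)$ communication rounds. On the same losses, gossip SGD needs $2^{\Omega(d)}$ worker-iterations under every loss-independent topology and every noise schedule. The lower bound persists when the topology may use up to $d/12$ bits of arbitrary feedback. LEASGD uses $O(d)$ bits, so this threshold is tight up to a constant. The positive result covers a general class of losses with exponentially many local minima and is compatible with differential privacy.

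## 1 Introduction

In decentralized learning, each worker alternates gradient steps with averaging over a communication graph. The graph is usually chosen without looking at the state of training. This is the case in D-PSGD [2], in elastic averaging SGD [3], and in the general theory of time-varying gossip [4]. Cheng et al. [1] proposed LEASGD, in which the workers are ranked by loss and each high-loss *follower* is coupled elastically to randomly chosen low-loss *leaders*. They report better accuracy than D-PSGD, and they suggest that the privacy noise helps workers leave poor local minima.

It is not clear, however, why the ranking should matter. The elastic force is symmetric, so it preserves the average model. On a common quadratic loss, that average follows the same recursion under every doubly stochastic topology.

Several works study state-dependent communication. Leader SGD [5] and its decentralized version [6] pull workers toward the best one. Greedy gossip [7] and lazy aggregation [8] use the current state to save messages. Consensus-based optimization weights particles by loss and converges globally [9], but its general particle bounds can be exponential in the dimension. Loss-independent averaging is also powerful: averaging noisy iterates overcomes barriers in tensor PCA [10, 11]. To our knowledge, no earlier result separates a loss-dependent topology exponentially from all loss-independent ones.

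We prove such a separation. The positive half shows that a round of LEASGD acts as a majority vote in every coordinate, which amplifies the weak signal carried by one ranking. The negative half is a comparison principle for all nonnegative mixing weights, which also bounds the value of each bit of feedback. We then show that no doubly stochastic topology lowers the noise barrier of a strongly convex well.

Several ideas come from other fields. Majority voting among selected solutions has been analyzed for genetic algorithms on bit strings [12, 13], and separations by constructed landscapes follow the tradition of [14]. Our amplification argument follows the analysis of majority dynamics in [15]. Order-preserving couplings are classical [16], and bounding closed-loop control by open-loop control plus information is in the spirit of [17].

## 2 Ranked Elastic Averaging and Privacy-Preserving Scheme

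### 2.1 Problem Setting

There are $m$ workers with a common differentiable loss $f:\mathbb R^d\to\mathbb R$. Worker $i$ holds the model $w^i_t$ at iteration $t$. The letters $c,C$ denote positive universal constants.

A *gossip protocol* is any update of the form

$$
w^i_{t+1}=\sum_{k=1}^m\Big(W_t^{ik}w^k_t-A_t^{ik}\nabla f(w^k_t)+\Gamma_t^{ik}\zeta^k_t\Big),
\qquad 0\le A_t^{ik}\le W_t^{ik},\quad \sum_kW_t^{ik}\le1,
\tag{1}
$$

where the $\zeta^k_t$ are independent standard Gaussian vectors. The condition $A_t\le W_t$ limits the step size. For a gradient step followed by averaging, it allows step sizes up to $1$. Our hard losses have smoothness constant $L\ge1$, so all step sizes up to $1/L$ are included. The class contains D-PSGD, elastic averaging, local SGD, parameter servers, directed pulls and weight decay, with arbitrary noise levels.

A *schedule* is the full sequence $(W_t,A_t,\Gamma_t)_t$. A protocol may use internal randomness that is independent of the initial models and of the $\zeta^k_t$. It uses *$B$ bits of feedback* if, for each value of that randomness, its schedule comes from a list of at most $2^B$ schedules. The list may be tailored to $f$, and the choice within it may depend on the whole trajectory. A *loss-independent* topology is the case $B=0$.

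### 2.2 Leader-Follower Topology

We use LEASGD with two leaders per follower and elastic weight $1/3$. Let $m$ be divisible by 3. Round $r$ has three parts.

1. **Rank.** Worker $i$ reports $f(w^i)+s_rN_i$, where the $N_i$ are fresh standard Laplace variables. The $m/3$ largest reports are the followers, and the others are the leaders. The choice $s_r=\infty$ means uniformly random pools.

2. **Exchange.** The leaders are assigned uniformly at random, two to each follower. A follower $k$ and its leaders $i,i'$ update simultaneously:
$$
w^k\leftarrow w^k+\tfrac13(w^i-w^k)+\tfrac13(w^{i'}-w^k),\qquad
w^i\leftarrow w^i+\tfrac13(w^k-w^i),
\tag{2}
$$
and likewise for $i'$.

3. **Train.** Each worker takes $\tau$ steps $w\leftarrow w-\eta(\nabla f(w)+e)$. The gradient error $e$ includes privacy noise and any sampling error.

A round transmits $4m/3$ vectors. In [1] the exchange is merged with the first gradient step, and our convergence proof covers either order. With Gaussian errors, LEASGD has the form (1). If $s_r=\infty$ for $r\ge2$, it uses at most $m$ bits of feedback.

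### 2.3 Privacy-Preserving Scheme

Suppose each worker's loss is an average over $n$ records. As in [1, 18], per-record gradients are clipped to norm $C_g$, and $\mathcal N(0,\sigma^2I)$ is added to their mean. The reports also need protection, so per-record losses are clipped to an interval of length $U$.

By the Gaussian and Laplace mechanisms and composition [19], the entire transcript of $T$ gradient steps is $\varrho$-zero-concentrated differentially private, where

$$
\varrho=\frac{2TC_g^2}{n^2\sigma^2}+\sum_r\frac{U^2}{2n^2s_r^2}.
\tag{3}
$$

This implies $\big(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta\big)$-differential privacy. Our convergence statements assume that clipping is inactive along the run.

## 3 Analysis

All proofs are in the Supplementary Material.

**Convergence analysis.** For $\xi\in\{\pm1\}^d$, the *cell* of $\xi$ is $\{w:\xi_jw_j\in[0.9,1.1]\text{ for all }j\}$. Let $\mathcal D=\{w:0.2\le|w_j|\le1.2\text{ for all }j\}$. We call $f$ *$(G,\lambda)$-trapping* if, for all $w\in\mathcal D$ and all $j$, we have $|\partial_jf(w)|\le G$ and

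$$
\operatorname{sign}(w_j)\,\partial_jf(w)\le-\lambda\ \text{ if }|w_j|\le0.92,\qquad
\operatorname{sign}(w_j)\,\partial_jf(w)\ge\lambda\ \text{ if }|w_j|\ge1.08 .
$$

Each of the $2^d$ cells then contains a local minimum. The coordinates may interact in any way consistent with these bounds. We run LEASGD with

$$
\eta(G+\lambda)\le0.02,\qquad \tau\ge\frac{2}{\eta\lambda},\qquad \|e\|_\infty\le\frac\lambda2 .
\tag{4}
$$

Fix a target $\theta\in\{\pm1\}^d$. The *edge* $b_j$ is the expected average of $\theta_j\operatorname{sign}(w^i_j)$ over the leaders of the first ranking.

**Proposition 1 (Amplification).** *Let $f$ be trapping and let (4) hold. Suppose the initial models are i.i.d., lie in cells, and have unbiased signs. Suppose $b_j\ge b>0$ for all $j$, and $m\ge C(b^{-2}+\log d)$. In each round $r\ge2$, suppose the workers' losses lie in an interval of length at most $10^{-4}bs_r$, which is automatic if $s_r=\infty$.*

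*Then all workers lie in cells after $R=\lceil C\log(md)\rceil$ rounds, and for every $j$,*

$$
\Pr\big(\text{some worker has }\operatorname{sign}(w_j)\ne\theta_j\big)\le Ce^{-cmb^2}+(md)^{-2}.
$$

To estimate the edge, suppose an initial model $w$ has independent coordinates. Coordinate $j$ is chosen by an independent fair coin from two possibly random values, one of each sign. Let $w^{j,+}$ and $w^{j,-}$ be $w$ with coordinate $j$ set to the value of sign $\theta_j$ and $-\theta_j$, respectively. Put $\Delta_j=f(w^{j,-})-f(w^{j,+})$.

**Proposition 2 (Edge of one ranking).** *Suppose $\Delta_j\ge0$ almost surely, and $\Pr(|f(w)-\bar f|\le s_1)\ge0.99$ for some number $\bar f$. Then*

$$
b_j\ge\frac c{s_1}\,\mathbb E\Big[\Delta_j\,\mathbf 1\big\{|f(w^{j,+})-\bar f|\le s_1,\ |f(w^{j,-})-\bar f|\le s_1\big\}\Big].
$$

As an example, consider training with a penalty for non-binary weights:

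$$
f(w)=\Lambda\sum_j(w_j^2-1)^2+\ell(w),\qquad |\partial_j\ell|\le1,\quad\Lambda\ge2 .
$$

This loss is $(3\Lambda,0.06\Lambda)$-trapping. Suppose that on $\{\pm1\}^d$, setting a coordinate to $\theta_j$ never increases $\ell$. Let $I>0$ be a lower bound on every $\mathbb E\Delta_j$, and let $s_1$ be the range of $\ell$ on $\{\pm1\}^d$.

From random signs and with random later pools, $O((s_1/I)^2\log d)$ workers then all reach the cell of the optimal corner $\theta$, with probability at least $1-1/d$. The number of iterations is $O(\log(md))$ and does not depend on the barrier height $\Lambda$.

**Limits of loss-independent topologies.** Fix a smooth, odd, nondecreasing function $\psi$ with $\psi=1$ on $[0.1,\infty)$. For an offset $\omega\ge0$, define the alignment

$$
M(w)=\frac1d\sum_j\psi(\theta_jw_j-\omega).
$$

**Proposition 3 (Comparison principle).** *Let $\Phi$ be an even function whose derivative is 1-Lipschitz. Suppose that*

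$$
\theta_j\partial_jf(w)\ge\Phi'(\theta_jw_j-\omega)\quad\text{for all }j,\text{ whenever }M(w)\le\tfrac12 .
\tag{5}
$$

*Suppose the columns $(w^1_{0,j},\dots,w^m_{0,j})$ of the initialization are independent over $j$, and each has the same law as its negative. Then every gossip protocol with $B$ bits of feedback satisfies*

$$
\Pr\big(M(w^i_t)>\tfrac12\text{ for some }i\text{ and some }t\le T\big)\le2^B\,m(T+1)\,e^{-d/8}.
$$

The two halves use different information. Proposition 3 constrains the gradients of $f$, whereas Proposition 2 depends on its values at the workers' positions. One loss can satisfy both sets of hypotheses.

**Exponential separation.** Set $\omega=0.02$ and $\rho=1-\omega$. Let $\Phi$ be the double well

$$
\Phi(v)=\begin{cases}\rho^2/4-v^2/2,&|v|\le\rho/2,\\ (|v|-\rho)^2/2,&|v|>\rho/2.\end{cases}
$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Define

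$$
f(w)=\sum_j\Phi(\theta_jw_j-\omega)+g(w)-h\,\Psi(M(w)).
\tag{6}
$$

Here $g$ is any $O(1)$-smooth function with $g(0)=0$ and $0\le\theta_j\partial_jg\le\kappa$, where $\kappa=2\cdot10^{-4}$.

**Theorem 1.** *Let $d$ be large and let $h=d$. Then $f$ is $O(1)$-smooth and $\min f\ge-1.001d$. Initialize the workers independently and uniformly on $\{\pm1\}^d$.*

*(i) Run LEASGD with $m=3\lceil Cd\rceil$, $\eta=0.01$, $\tau=7000$ and Gaussian gradient noise of standard deviation $\sigma\le c/\sqrt{\log d}$. Take $s_1=0.01\sqrt d$ and $s_r=\infty$ for $r\ge2$. With probability at least $0.99$, after $O(\log d)$ rounds every worker has*

$$
f(w^i)\le-0.98\,d .
$$

*(ii) For every gossip protocol with any number $m$ of workers and $B$ bits of feedback,*

$$
\Pr\big(f(w^i_t)<-0.001\,d\text{ for some }i\text{ and some }t\le T\big)\le2^B\,m(T+1)\,e^{-d/8}.
$$

If $B\le d/12$, the bound in (ii) is at most $m(T+1)2^{-d/11}$. Hence $\Theta(d)$ bits of feedback are necessary and sufficient for polynomial work.

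The separation does not require an exact symmetry of $f$. Taking $g$ near $\kappa\langle\theta,w\rangle/2$ shows that it survives all smooth perturbations whose partial derivatives are at most $\kappa/2$ in absolute value. It also survives a change in the ranking schedule or in the initialization.

**Proposition 4 (Two variants).**

*(a) Ranking in every round. In (6), take $g=0$ and let $h$ be a small enough constant. Run LEASGD as in Theorem 1, but with $s_r=0.01\sqrt d$ in every round, $\tau=\lceil C\log d\rceil$ and $\sigma\le ch/\sqrt{d\log d}$. With probability at least $0.99$, every worker ends with loss at most $-h/2$. The bound in Theorem 1(ii) applies to reaching any negative loss.*

*(b) Gaussian initialization. There is an $O(1)$-smooth loss for which both parts of Theorem 1 hold with independent $\mathcal N(0,I)$ initial models. Here LEASGD takes $O(\log d)$ local steps before its first ranking, and uses $\sigma\le d^{-5}$ and $s_1=0.03\sqrt d$.*

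**Privacy trade-off analysis.** In Theorem 1, $T=O(\log d)$ and we may take $\sigma=c/\sqrt{\log d}$. On $\mathcal D$, the gradient of $f$ has norm $O(\sqrt d)$ and its range is $O(d)$. If the per-record losses obey the same bounds, (3) gives $\varrho=O(d\log^2d/n^2)$. For $\epsilon\le1$ and $\delta\le1/2$, the run is therefore $(\epsilon,\delta)$-private, reports included, once

$$
n\ge C\,\frac{\sqrt{d\log(1/\delta)}\,\log d}{\epsilon}.
$$

The speedup comes from combining differently initialized workers. The next result shows that ranking cannot obtain one from small noise inside a common convex well.

**Proposition 5 (No topology lowers a convex barrier).** *Let $\tilde f$ be $\mu$-strongly convex and $L$-smooth, with minimum value $0$. Suppose $\nabla f=\nabla\tilde f$ on $\mathcal U=\{\tilde f\le\Delta\}$, and start all workers at the minimizer of $\tilde f$. In each iteration, they take gradient steps with independent $\mathcal N(0,\sigma^2I)$ noise and $\eta L\le1/4$. They then apply a doubly stochastic matrix chosen with full knowledge of the trajectory. For every $q\in(0,\frac12)$,*

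$$
\Pr(\text{some worker leaves }\mathcal U\text{ by time }T)\le m(T+1)\exp\Big(\frac{dL}{\mu q}-\Big(1-\frac{\eta L}2-q\Big)\frac{2\Delta}{\eta\sigma^2}\Big).
$$

For small steps and small noise, $2\Delta/(\eta\sigma^2)$ is the escape exponent of a single worker [20]. To exponential order in that limit, the best mean-preserving topology does no better than $m$ independent workers.

## 4 Comparison

Table 1 lists the consequences of Theorem 1 for success with constant probability.

| Topology | Feedback | Cost |
|---|---|---|
| LEASGD, one ranking | $O(d)$ bits | $O(d)$ workers, $O(\log d)$ iterations |
| Any fixed, random or time-varying graph | none | $mT\ge2^{\Omega(d)}$ |
| Pull toward the best worker, identified $k$ times | $k\log_2m$ bits | $k\ge d/(12\log_2m)$, or $mT\ge2^{\Omega(d)}$ |
| One split into two pools, with $m\le d/12$ | $m$ bits | $mT\ge2^{\Omega(d)}$ |

*Table 1: Cost of reaching a near-optimal loss on (6).*

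These results isolate the effect of the topology within the update family (1). The hard losses are constructed, and we do not claim that ranking helps on every loss. The lower bound does not cover momentum, gradient tracking or active norm clipping, which can break order preservation. In Proposition 4(a), the later rankings are dominated by report noise. We do not analyze exact ranking in every round.

## References

[1] H.-P. Cheng, P. Yu, H. Hu, F. Yan, S. Li, H. Li, Y. Chen. LEASGD: an efficient and privacy-preserving decentralized algorithm for distributed learning. arXiv:1811.11124, 2018.

[2] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[3] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.

[4] A. Koloskova et al. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

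[5] Y. Teng et al. Leader stochastic gradient descent for distributed training of deep learning models. NeurIPS, 2019.

[6] H. He, J. Wang, A. Choromanska. Adjacent leader decentralized stochastic gradient descent. ECAI, 2024.

[7] D. Üstebay, B. Oreshkin, M. Coates, M. Rabbat. Greedy gossip with eavesdropping. IEEE Trans. Signal Processing, 2010.

[8] T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018.

[9] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. SIAM J. Optimization, 2024.

[10] S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.

[11] A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Parts I and II. arXiv:2610.16705 and arXiv:2610.38206, 2026.

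[12] T. Friedrich et al. Fast building block assembly by majority vote crossover. GECCO, 2016.

[13] J. Rowe, Aishwaryaprajna. The benefits and limitations of voting mechanisms in evolutionary optimisation. FOGA, 2019.

[14] T. Jansen, I. Wegener. Real royal road functions: where crossover provably is essential. Discrete Applied Mathematics, 2005.

[15] B. Doerr et al. Stabilizing consensus with the power of two choices. SPAA, 2011.

[16] T. Liggett. *Interacting Particle Systems*. Springer, 1985.

[17] H. Touchette, S. Lloyd. Information-theoretic limits of control. Physical Review Letters, 2000.

[18] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[19] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[20] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[21] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

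## Supplementary Material

We use the bounded differences inequality [21]. Suppose a function of $N$ independent variables changes by at most $a$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2Na^2)}$, and its variance is at most $Na^2/4$. The same tail bound holds for a function of a uniform permutation of $N$ items that changes by at most $a$ under a transposition.

### A. One round is a majority vote

**Lemma 1.** *Let $f$ be trapping and let (4) hold. If all workers begin a round in cells, they end it in cells. Each leader keeps its signs. Each follower acquires the coordinatewise majority of its own signs and those of its two leaders.*

*Proof.* After (2), a leader's coordinate is $\frac23$ of its own value plus $\frac13$ of its follower's. A follower's coordinate is the mean of three values. In both cases the result has the claimed sign, and its magnitude lies between $(2\cdot0.9-1.1)/3>0.23$ and $1.1$.

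A gradient step from $\mathcal D$ moves each coordinate by at most $0.02$. So even if the exchange includes a gradient step, the model lies in $\mathcal D$ with the claimed signs.

During training, a magnitude in $[0.2,0.92]$ increases by at least $\eta\lambda/2$ per step, and a magnitude in $[1.08,1.2]$ decreases by at least that much. A magnitude in $[0.92,1.08]$ lands in $[0.9,1.1]$. Thus the signs are preserved and $[0.9,1.1]$ is invariant. Every magnitude enters that interval within $\lceil1.4/(\eta\lambda)\rceil<\tau$ steps. ∎

### B. Proof of Proposition 1

Fix $j$, and assume $\theta_j=1$ without loss of generality. Let $X_r$ be the average sign of coordinate $j$ after $r$ rounds. Within a round, let $X$ and $X'$ be its values at the start and at the end. Let $z$ and $y$ be the average signs of the leaders and the followers, so that $y=3X-2z$.

**Step 1: the exchange.** The majority of three signs is $(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)/2$. Lemma 1 therefore gives

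$$
X'=\tfrac23z+\tfrac12X-\tfrac16Q,
$$

where $Q$ is the average, over followers, of the product of the three signs in the follower's group. Given the pools,

$$
\mathbb EQ=y\,\frac{Nz^2-1}{N-1}=yz^2+O(1/m),\qquad N=2m/3 .
$$

Transposing two leaders changes $Q$ by at most $12/m$. Define

$$
F(X,z)=\tfrac23z+\tfrac12X-\tfrac12Xz^2+\tfrac13z^3 .
$$

For $t\ge C/m$, bounded differences gives

$$
\Pr\big(X'<F(X,z)-t\mid\text{past, pools}\big)\le2e^{-cmt^2}.
\tag{7}
$$

On $[-1,1]^2$ we have $\partial_zF=\frac23-Xz+z^2\in(0,3)$. Moreover $F(X,X)=X+X(1-X^2)/6$ is increasing on $[-1,1]$.

**Step 2: the first round.** Resampling one worker's model and report changes $X$ and $z$ by at most $3/m$. Outside an event of probability $Ce^{-cmb^2}$, we therefore have $|X|\le b/100$ and $z\ge0.9b$. In that case

$$
F(X,z)\ge F(X,0.9b)\ge0.59b .
$$

By (7), $X_1\ge b/2$ outside an event of probability $Ce^{-cmb^2}$.

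**Step 3: later rankings.** Put $\gamma=10^{-4}b$ and condition on the past. Since all losses lie within $\gamma s_r$ of each other, worker $i$ is a follower whenever $N_i-\gamma$ is in the top third when compared with the other noises. Shifting a Laplace density by $\gamma$ decreases it by a factor of at most $e^{\gamma}$. Hence each worker is a follower with probability at least $e^{-\gamma}/3$.

Let $p=(1-X)/2$ be the fraction of workers with the wrong sign, and let $v=(1-z)/2$ be that fraction among the leaders. Then

$$
\mathbb Ev\le(1+\gamma/2)\,p,\qquad \mathbb Ez\ge X-\gamma .
\tag{8}
$$

Changing one report changes $z$ by at most $3/m$. The same statements hold for $s_r=\infty$, by ranking the noises alone.

**Step 4: growth.** Suppose $X\ge a$, where $b/2\le a\le0.9$. By (8) and bounded differences, $z\ge X-0.001a$ except with probability $2e^{-cma^2}$. Apply (7) with $t=0.007a$. Except with total probability $4e^{-cma^2}$,

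$$
X'\ge F(a,a)-0.003a-0.007a\ge1.02a,
$$

because $(1-a^2)/6>0.03$.

Let $a_r=\min\{0.9,\,1.02^{r-1}b/2\}$. A union bound shows that $X_r\ge a_r$ for all $1\le r\le R$, except with probability

$$
Ce^{-cmb^2}+4\sum_{r\le R}e^{-cma_r^2}\le Ce^{-cmb^2}.
$$

The last inequality, with adjusted constants, uses the geometric growth of $a_r$, together with $mb^2\ge C$ and $R=O(m)$. In particular, $X_r\ge0.9$ from some round $R_1=O(\log m)$ onward.

**Step 5: extinction.** Suppose $p\le0.05$, and let $u$ be the wrong fraction among the followers. Then $u\le0.15$ and $v\le0.075$. A follower ends with the wrong sign only if both of its leaders are wrong, or if it and at least one leader are wrong. So the new wrong fraction $p'$ satisfies

$$
\mathbb E[p'\mid\text{past, pools}]\le\tfrac23v+\tfrac13(v^2+2uv)\le0.792\,v .
$$

By (8), $\mathbb E[p'\mid\text{past}]\le0.8p$.

A nonzero wrong fraction is at least $1/m$. By Markov's inequality, the probability that a wrong sign survives round $R$ while $X_r\ge0.9$ for all $R_1\le r<R$ is at most $m\,0.8^{R-R_1}\le(md)^{-2}$. Adding the failure probability from Step 4 completes the proof. ∎

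### C. Proof of Proposition 2

Let $Y$ be the $(2m/3)$-th smallest report among workers $2,\dots,m$. Worker 1 is a leader exactly when its report is below $Y$, and $Y$ is independent of worker 1. By exchangeability,

$$
b_j=\tfrac34\Big[\Pr\big(f(w^{j,+})+s_1N_1<Y\big)-\Pr\big(f(w^{j,-})+s_1N_1<Y\big)\Big].
$$

Since $\Delta_j\ge0$, the bracket is the probability that $N_1$ lies in an interval of length $\Delta_j/s_1$. The endpoints of this interval are $(Y-f(w^{j,\pm}))/s_1$.

A report lies outside $\bar f\pm6s_1$ with probability at most $0.01+e^{-5}<0.02$. If $Y$ lies outside that range, then so do at least $m/3$ reports. By Markov's inequality, this has probability at most $0.06$.

If $|Y-\bar f|\le6s_1$ and the indicator in the proposition equals one, both endpoints lie in $[-7,7]$. The Laplace density there is at least $e^{-7}/2$. Independence of $Y$ from worker 1 gives the claim. ∎

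### D. Proof of Proposition 3

First fix a deterministic schedule. Write $v^i_{t,j}=\theta_jw^i_{t,j}-\omega$. Using the same noise, define a comparison process by $\bar v^i_{0,j}=\theta_jw^i_{0,j}$ and

$$
\bar v^i_{t+1,j}=\sum_k\Big(W_t^{ik}\bar v^k_{t,j}-A_t^{ik}\Phi'(\bar v^k_{t,j})+\Gamma_t^{ik}\theta_j\zeta^k_{t,j}\Big).
\tag{9}
$$

Let $t_*$ be the first time at which some worker has $M>1/2$. We claim that $v^i_{t,j}\le\bar v^i_{t,j}$ for all $i$, $j$ and $t\le t_*$.

This holds at time $0$ because $\omega\ge0$. For $t<t_*$, condition (5) and the bound $\sum_kW_t^{ik}\le1$ give

$$
v^i_{t+1,j}\le\sum_k\Big(W_t^{ik}v^k_{t,j}-A_t^{ik}\Phi'(v^k_{t,j})+\Gamma_t^{ik}\theta_j\zeta^k_{t,j}\Big).
$$

Each map $v\mapsto W_t^{ik}v-A_t^{ik}\Phi'(v)$ is nondecreasing, since $\Phi'$ is 1-Lipschitz and $0\le A_t^{ik}\le W_t^{ik}$. The claim follows by induction.

In (9), coordinate $j$ depends only on the $j$-th initial column and the $j$-th noise coordinates. It is an odd function of these inputs because $\Phi'$ is odd. For fixed $i$ and $t$, the variables $\psi(\bar v^i_{t,j})$, $j\le d$, are therefore independent, centered and bounded by $1$. Hoeffding's inequality gives

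$$
\Pr\Big(\frac1d\sum_j\psi(\bar v^i_{t,j})>\frac12\Big)\le e^{-d/8}.
$$

Since $\psi$ is nondecreasing, $t_*\le T$ forces this event for some $i$ and some $t\le T$. Hence $\Pr(t_*\le T)\le m(T+1)e^{-d/8}$.

Now allow feedback, and condition on the protocol's internal randomness. Run all of its at most $2^B$ schedules on the same initial models and the same $\zeta^k_t$. The actual trajectory is one of these runs, so a union bound proves the proposition. ∎

### E. Proof of Theorem 1

**Smoothness and values.** The derivative $\Phi'$ is 1-Lipschitz. We have $\|\nabla M\|^2=O(1/d)$ and $\|\nabla^2M\|=O(1/d)$, so $h\Psi(M)$ is $O(1)$-smooth for $h\le d$.

Next, $g(w)\ge-\kappa\sum_j|w_j|$, and $\Phi(u-\omega)\ge\frac12(|u|-1)_+^2$. Thus $\Phi(u-\omega)-\kappa|u|\ge-2\kappa$ for every $u$. It follows that $f\ge-0.001d$ wherever $M\le1/2$, and that $f\ge-1.001d$ everywhere.

**Part (ii).** Where $M\le1/2$, the last term of (6) has zero gradient, and $\theta_j\partial_jg\ge0$. So (5) holds. A loss below $-0.001d$ requires $M>1/2$, and Proposition 3 applies.

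**Part (i): trapping.** On $\mathcal D$ we have $|\theta_jw_j-\omega|\ge0.18$. Hence $M$ is locally constant there and equals the average of $\theta_j\operatorname{sign}(w_j)$.

The two minima of $u\mapsto\Phi(u-\omega)$ are $1$ and $-0.96$. Its negative derivative points away from the origin with magnitude at least $0.04$ on $0.2\le|u|\le0.92$. It points toward the origin with magnitude at least $0.08$ on $1.08\le|u|\le1.2$. Including $g$, the loss is $(1,0.03)$-trapping, and the stated $\eta$ and $\tau$ satisfy (4).

The run uses polynomially many Gaussian coordinates. For a small enough constant in $\sigma$, all of them are at most $0.015$ in absolute value with probability at least $0.999$. We may therefore analyze the run with the errors truncated at that level.

**Part (i): the edge.** We have $\Phi(1-\omega)=0$ and $\Phi(-1-\omega)=4\kappa$. On $\{\pm1\}^d$, correcting one sign lowers the sum of the first two terms of (6) by an amount in $[2\kappa,4\kappa]$. It does not increase the last term. Thus $\Delta_j\ge2\kappa$.

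Let $\bar f$ be the mean of the sum of the first two terms. That sum has variance at most $4\kappa^2d$. Since $s_1=50\kappa\sqrt d$, Chebyshev's inequality shows that it lies within $s_1/2$ of $\bar f$ with probability at least $1-4/625$. Also, $M(w)\le\frac12-\frac2d$ except with exponentially small probability.

On these two events, both $f(w^{j,+})$ and $f(w^{j,-})$ lie within $s_1$ of $\bar f$. Proposition 2 gives $b_j\ge c/\sqrt d$.

**Part (i): conclusion.** Choose the constant in $m$ large enough that Proposition 1 bounds the failure probability of each coordinate by $10^{-3}$. By Markov's inequality, more than $d/8$ coordinates fail with probability at most $0.008$.

Otherwise every worker lies in a cell and has $M\ge3/4$. In a cell, each $\Phi$ term is at most $0.14^2/2<0.01$, and $g\le1.1\kappa d$. So every worker has $f\le-0.98d$. The total failure probability is below $0.01$. ∎

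### F. Proof of Proposition 4

**(a)** The trapping property and the estimate $b=c/\sqrt d$ are unchanged. We may truncate the gradient errors at $h/\sqrt d$.

Inside a cell, $\partial_jf$ equals the displacement of coordinate $j$ from its well. A gradient step therefore maps a displacement of size $D$ to one of size at most $(1-\eta)D+\eta h/\sqrt d$. With $\tau=\lceil C\log d\rceil$, every round ends with all displacements at most $2h/\sqrt d$.

Consequently, from the second round onward, all losses lie in $[-h,2h^2]$. The quantity $10^{-4}bs_r$ is a positive constant independent of $d$ and $h$. For small $h$ it exceeds $h+2h^2$, so Proposition 1 applies.

As before, every worker ends with $M\ge3/4$. Its loss is then at most $-h+2h^2\le-h/2$. Since $f\ge0$ wherever $M\le1/2$, Proposition 3 gives the lower bound.

**(b)** Use (6) with $\omega=0$, $\rho=1$ and $h=d$, and replace $g$ by $\sum_j\chi(\theta_jw_j)$. Here $\chi'$ is the symmetric tent of height $0.12$ supported on $[-1.065,-1.055]$, and $\chi=0$ to the right of that interval. Thus $-0.0006\le\chi\le0$.

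Put $P=\Phi+\chi$. On the set where $\chi\neq0$ we have $\Phi>0.0015$, so $P\ge0$. Condition (5) holds because $\chi'\ge0$. This proves the lower bound and the bound on $\min f$. The support of $\chi'$ lies where the trapping definition imposes no sign condition, so the loss is still $(1,0.03)$-trapping.

The function $P'$ is piecewise linear, with slopes in $\{1,-1,25,-23\}$. It has five simple zeros:

- three minima, at $u_*=-1.0624$, $-1$ and $1$;
- two maxima, at $u_0\approx-1.0574$ and $0$.

We have $P(\pm1)=0$ and $10^{-3}<P(u_*)<2\cdot10^{-3}$.

With probability $1-O(1/d)$, each of the $O(d^2)$ initial values $\theta_jw^i_j$ has magnitude at most $d$ and is at least $d^{-3}$ from both maxima. With the same probability, all gradient errors are at most $d^{-4}$.

Consider first the dynamics without the last term of (6). The map $u\mapsto u-\eta P'(u)$ is increasing, and $|P'(u)|$ is at least a constant times the distance from $u$ to the nearest zero. The distance from a nearby maximum therefore grows geometrically until it is constant. After that, the distance to the minimum of the same basin contracts geometrically. After $O(\log d)$ steps, each coordinate is within $O(d^{-4})$ of that minimum.

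During these steps, negative coordinates stay negative, and those below $-0.1$ stay below $-0.1$. Hence $M$ is at most the initial fraction of positive coordinates minus the initial fraction below $-0.1$. This difference has mean about $0.04$, and it is below $1/2$ for all workers except with exponentially small probability. The omitted term is therefore inactive.

Thus the models at the first ranking are within $O(d^{-4})$ per coordinate of i.i.d. vectors $w^\circ$ with independent coordinates. Each $\theta_jw^\circ_j$ equals $1$ with probability $1/2$, equals $u_*$ with probability $\Pr(\mathcal N(0,1)<u_0)>0.14$, and equals $-1$ otherwise. The losses differ from $f(w^\circ)$ by $O(d^{-3})$. Because the reports carry Laplace noise, the first ranking can be coupled to the ranking of the $w^\circ$ with probability $1-o(1)$. By Lemma 1, the later signs depend only on these signs, the pools and the pairings.

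For $w^\circ$ we have $\Delta_j\ge0$ always, and $\Delta_j\ge10^{-3}$ with probability at least $0.28$. The separable part of the loss has variance at most $10^{-6}d$. With $s_1=0.03\sqrt d$, the Chebyshev argument of Section E and Proposition 2 again give $b_j\ge c/\sqrt d$. The conclusion of Section E then applies unchanged. ∎

### G. Proof of Proposition 5

Put

$$
a=\eta L,\qquad k=1-\frac a2-q,\qquad \beta=\frac{2k}{\eta\sigma^2},\qquad V=e^{\beta\tilde f}.
$$

The function $V$ is convex. By Jensen's inequality, a doubly stochastic matrix cannot increase $S=\sum_iV(w^i)$, however the matrix is chosen. It also cannot move a worker out of the convex set $\mathcal U$ while all workers lie in it.

Take $w\in\mathcal U$ and write $\nabla=\nabla\tilde f(w)$. A gradient step gives $w'=w-\eta\nabla+\nu$ with $\nu\sim\mathcal N(0,\eta^2\sigma^2I)$. Smoothness yields

$$
\tilde f(w')\le\tilde f(w)-\eta\Big(1-\frac a2\Big)\|\nabla\|^2+(1-a)\langle\nabla,\nu\rangle+\frac L2\|\nu\|^2 .
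$$

Integrate over $\nu$, using $2ka\le1/2$ and the identity $(1-a/2)(1-2ka)-k(1-a)^2=q$. Then use $\|\nabla\|^2\ge2\mu\tilde f(w)$. This gives

$$
\mathbb EV(w')\le(1-2ka)^{-d/2}\,V(w)\exp\Big(-\frac{\beta\eta q\|\nabla\|^2}{1-2ka}\Big)\le e^{2ad}\,V(w)^{1-2\eta\mu q}.
$$

Let $K=\exp(dL/(\mu q))$. The right side is at most $V(w)$ if $V(w)\ge K$, and at most $K$ otherwise. Hence $\mathbb EV(w')\le V(w)+K$.

Stop the process at time $T$ or at the first gradient step that leaves $\mathcal U$. The expected stopped value of $S$ is at most $m(1+KT)$. On exit, $S\ge e^{\beta\Delta}$. Markov's inequality bounds the exit probability by $m(T+1)Ke^{-\beta\Delta}$, as claimed. ∎
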